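\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\p}{\mathbf{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{On the Limits of Nuclear Norm Completion for\\
Random Euclidean Distance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nuclear norm completion, from uniformly sampled entries, of the Euclidean distance matrix of $N$ nodes in fixed dimension. The coordinates are i.i.d.\ with a fixed atomless law, which may be unbounded. We prove an explicit lower bound on the fraction of entries needed for exact recovery, and show that it is attained up to an additive $o(1)$ whenever the law has finite variance. It follows that $o(N^2)$ entries suffice if and only if the truncated fourth moment of a node's norm is slowly varying. For regularly varying tails of index $2<\alpha<4$, the critical fraction stays random in the limit and is an explicit function of a Poisson--Dirichlet sequence.
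\end{abstract}

\section{Introduction}

Let $\p_1,\dots,\p_N\in\mathbb{R}^d$ be the positions of $N$ nodes. Their Euclidean distance matrix (EDM) has entries
\begin{equation}
\Delta_{ij}\triangleq\|\p_i-\p_j\|^2
\end{equation}
and rank at most $r\triangleq d+2$. When some distances are missing, as in sensor network localization, one may try to recover them by nuclear norm minimization. Kalogerias and Petropulu \cite{KP} justified this for i.i.d.\ coordinates drawn from any atomless law with bounded support. They bounded the coherence of $\Delta$ in terms of the support and the first four moments of the law.

We ask how far this class of laws can be enlarged, and how many entries are needed outside it. The answer depends on the numbers $\|\p_i\|^4$. Roughly, if each entry is observed with probability $q$, then for every $k$ the $k$ farthest nodes may hold at most a share $1-(1-q)^k$ of $\sum_i\|\p_i\|^4$. This condition is asymptotically necessary for every atomless law, and asymptotically sufficient when the variance is finite. Thus, if the aim is recovery from $o(N^2)$ entries, bounded support can be dropped, while the fourth moment can be relaxed only to slow variation.

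\textit{Relation to the literature -} The analysis in \cite{KP} rests on the recovery theorem of \cite{CR}. That theorem has since been improved, for a matrix of coherence $\mu$, to $O(\mu rN\log N)$ entries \cite{Hariri,Yan}, which matches the worst case lower bound of \cite{CT}. For the power laws treated here $\mu$ is of order $N$, and these guarantees ask for more than $N^2$ entries. We find the threshold of the individual matrix in this regime, including its constant. Section IV gives a fuller comparison and the origins of our tools.

Section II fixes the model. Section III contains the results and their proofs, and Section IV discusses related work.

\section{Nuclear Norm Completion of EDMs}

Throughout, $d$ is fixed and all coordinates are i.i.d.\ with a fixed atomless law $P$. Its moments $m_2$ and $m_4$ may be infinite. Given a set $\Omega$ of observed positions, the program considered in \cite{KP} is
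\begin{equation}\label{prog}
\begin{array}{ll}
\text{minimize}&\|\widehat\Delta\|_*\\
\text{subject to}&\widehat\Delta_{ij}=\Delta_{ij},\quad(i,j)\in\Omega .
\end{array}
\end{equation}
Give the $N^2$ positions independent uniform labels $\omega_{ij}\in[0,1]$. Sampling \emph{at rate $q$} means $\Omega=\{(i,j):\omega_{ij}\le q\}$. The \emph{critical fraction} $q_N$ is the least rate at which $\Delta$ is the unique solution of \eqref{prog}. Recovery persists at all higher rates, and the number of entries observed at rate $q_N$ is $(q_N+o_P(1))N^2$.

All statements and proofs also cover the \emph{symmetric model}, in which $\omega_{ij}=\omega_{ji}$ and the zero diagonal is imposed as an extra constraint.

We write $\delta_{ij}$ for the indicator of $(i,j)\in\Omega$, and $\mathcal P_\Omega$ for entrywise multiplication by $\delta$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Index sets used as subscripts denote restrictions, and a single set on a matrix selects rows. ``With high probability'' (w.h.p.) means with probability tending to one.

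Let $X$ have rows $\p_i^T$ and let $a_i=\|\p_i\|^2$. Then
\begin{equation}\label{dec}
\Delta=a\mathbf 1^T+\mathbf 1a^T-2XX^T .
\end{equation}
Since $P$ is atomless, a nonzero polynomial in the coordinates is almost surely nonzero. So $[\mathbf 1\;X\;a]$ has rank $r$ for $N\ge r$, and its column space $U$ is that of $\Delta$. By Sylvester's law of inertia, $\Delta$ has exactly one positive eigenvalue. Let $u$ be its unit eigenvector, and let the columns of $\Phi$ be an orthonormal basis of $U$. The projection onto $U$, the sign matrix and the coherence are
\[
P_U=\Phi\Phi^T,\quad E=2uu^T-P_U,\quad \mu=\frac Nr\max_i(P_U)_{ii}.
\]

The subgradients of $\|\cdot\|_*$ at $\Delta$ are the matrices $E+W$ with $P_UW=WP_U=0$ and $\|W\|\le1$; see \cite{CR}. Hence, with $Z^\perp=(I-P_U)Z(I-P_U)$,
\begin{equation}\label{sub}
\|\Delta+Z\|_*\ge\|\Delta\|_*+\langle E,Z\rangle+\|Z^\perp\|_* .
\end{equation}
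The difference $Z-Z^\perp$ lies in the tangent space
\[
\mathcal T=\{\Xi\Phi^T+\Phi\Theta^T:\ \Xi,\Theta\in\mathbb R^{N\times r}\}.
\]

\section{The Critical Fraction of Random EDMs}

For each $N$, number the nodes by decreasing norm and define
\begin{gather}
w_i\triangleq\frac{\|\p_i\|^4}{\sum_j\|\p_j\|^4},\qquad \tau_k\triangleq\sum_{i>k}w_i,\nonumber\\
\rho_N\triangleq1-\min_{1\le k\le N}\big(\max\{\tau_k,1/N\}\big)^{1/k}.\label{rho}
\end{gather}

\begin{thm}\label{main}
For every atomless law,
\[
q_N\ge\rho_N-o_P(1).
\]
If moreover $m_2<\infty$, then
\[
q_N=\rho_N+o_P(1)\quad\text{and}\quad r\mu/N=w_1+o_P(1).
\]
\end{thm}

The proof uses the following classical form of majorization.

\begin{lem}[\cite{MO}, Ch.~2]\label{maj}
Let $x,g\in\mathbb R^N$ be nonincreasing, with $\sum_{i\le k}x_i\le\sum_{i\le k}g_i$ for all $k$ and equality for $k=N$. Then there is a random permutation $\iota$ such that $x_i=\sum_lg_l\,\PP(\iota_l=i)$ for all $i$.
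\end{lem}

\noindent\textit{Proof of Theorem \ref{main}.}
Take the nodes from one infinite i.i.d.\ sequence and condition on it. We may assume that the strong law of large numbers holds for every monomial on every centered ball of integer radius, and on $\mathbb R^d$ for every integrable monomial. All radii below are integers, and $B_R\triangleq\{i:\|\p_i\|\le R\}$.

We prove two claims for fixed $s,q\in(0,1)$.
\begin{itemize}
\item[(L)] If $q<s$, then along any subsequence with $\rho_N>s$, recovery at rate $q$ fails w.h.p.
\item[(U)] If $q>s$ and $m_2<\infty$, then along any subsequence with $\rho_N\le s$, recovery at rate $q$ succeeds w.h.p.
\end{itemize}
Applying these to a finite grid of values $s,q$, and removing the conditioning by dominated convergence, gives the assertions about $q_N$. The argument has five parts.

\subsection{The Sign Matrix of $\Delta$}

Put
\[
v=\frac a{\|a\|},\quad e=\frac{\mathbf 1}{\sqrt N},\quad\sigma=\langle v,e\rangle,\quad M=ve^T+ev^T .
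\]
Then $v_i^2=w_i$ and $\sigma\ge N^{-1/2}$. Since $\operatorname{tr}XX^T=\sum_ia_i$, \eqref{dec} gives
\begin{equation}\label{near}
\Big\|\frac{\Delta}{\|a\|\sqrt N}-M\Big\|_*=2\sigma .
\end{equation}

Suppose $m_4=\infty$. Then $\|a\|^2/N\to\infty$, so $\|v_{B_R}\|\to0$ for each $R$. Taking $H=B_R^c$ with $R\to\infty$ slowly enough, we obtain sets $H=H_N$ with
\begin{equation}\label{H}
|H|=o(N),\qquad\|v_{H^c}\|\to0 .
\end{equation}
In particular $\sigma\le\|v_{H^c}\|+\|e_H\|\to0$. The nonzero eigenvalues of $M$ are $\sigma\pm1$, and its top eigenvector is $u_0=(v+e)/\|v+e\|$. By \eqref{near} and the Davis--Kahan theorem, $uu^T=u_0u_0^T+O(\sigma)$. As $2u_0u_0^Tv=v+e$,
\begin{equation}\label{Ev}
Ev=e+O(\sigma).
\end{equation}

Now suppose $m_2<\infty$. Let $U_0=U$ if $m_4<\infty$, and let $U_0$ be the column space of $[\mathbf 1\;X]$ otherwise. In both cases $U_0$ has a basis of vectors $N^{-1/2}(\varphi(\p_i))_i$, where the $\varphi$ are fixed square integrable polynomials. Their Gram matrix has a positive definite limit. So, uniformly over unit vectors $f\in U_0$,
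\begin{equation}\label{flat}
\begin{gathered}
\max_{i\in B_R}|f_i|=O(N^{-1/2})\quad\text{for each }R,\\
\lim_{R\to\infty}\limsup_{N\to\infty}\|f_{B_R^c}\|=0 .
\end{gathered}
\end{equation}
Such vectors therefore have norm $o(1)$ on any set of $o(N)$ indices.

If $m_4<\infty$, this applies to $v$ and gives $\tau_{\lfloor\sqrt N\rfloor}\to1$. For $k>\sqrt N$ the terms of the minimum in \eqref{rho} are at least $N^{-1/\sqrt N}\to1$. Thus $\rho_N\to0$, and (L) is vacuous.

If $m_2<\infty=m_4$, then $v$ is asymptotically orthogonal to $U_0$ by \eqref{H}. Hence $P_U=P_{U_0}+vv^T+o(1)$, and
\begin{equation}\label{E}
E=M-Q+o(1),\qquad Q\triangleq P_{U_0}-ee^T .
\end{equation}

In both cases, uniformly over sets $T$ of bounded size, $(P_U)_{T,T}=v_Tv_T^T+o(1)$. This proves the assertion about $\mu$. It also gives
\begin{equation}\label{spread}
\det(\Phi_{T^c}^T\Phi_{T^c})=\det\big(I-(P_U)_{T,T}\big)\ge\tau_{|T|}-o(1).
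\end{equation}

\subsection{The Lower Bound}

We prove (L), so we may assume $m_4=\infty$. Choose $k=k_N$ with $\max\{\tau_k,1/N\}<(1-s)^k$. Then $k=O(\log N)$ and, because $q<s$, $N(1-q)^k\to\infty$. Let $T=\{1,\dots,k\}$. Let $C$ be the set of columns $j\notin T$ with no observed entry in the rows $T$.

If $\Delta$ solves \eqref{prog}, some subgradient $Y$ vanishes at all unconstrained positions, and so on $T\times C$. It satisfies $\|Y\|\le1$ and $Y^Tv=Ev$. Therefore
\begin{equation}\label{nec}
\|(Ev)_C\|^2=\|(Y_{T^c,C})^Tv_{T^c}\|^2\le\tau_k<(1-s)^k .
\end{equation}

Fix $\varepsilon>0$ with $(1-\varepsilon)^3(1-q)>1-s$. By \eqref{Ev}, all but $o(N)$ entries of $Ev$ exceed $(1-\varepsilon)/\sqrt N$. The columns outside $T$ belong to $C$ independently, each with probability $(1-q)^k$. By Chebyshev's inequality, w.h.p.
\[
\|(Ev)_C\|^2\ge(1-\varepsilon)^3(1-q)^k>(1-s)^k .
\]
This contradicts \eqref{nec} and proves (L).

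\subsection{A Certificate from Random Priorities}

To match the lower bound, we assign each column to one of its observed rows so that row $i$ receives a share close to $w_i$. The condition $\rho_N\le s$ is what makes this possible.

\begin{lem}\label{assign}
Let $m_4=\infty$ and $\rho_N\le s<q$. Put
\[
\lambda=\frac{s(1-q)}{q(1-s)}<1 .
\]
There is a matrix $K$ supported on $\Omega$ such that
\begin{gather}
\|K^Tv-e\|+\|Kv\|=O_P(\sigma),\label{K1}\\
K=ve^T+V+o_P(1).\label{K2}
\end{gather}
Here $V$ is supported on $H\times H^c$, $\|V\|^2\le\lambda+o_P(1)$, and $Vf=o_P(1)$ for any unit vectors $f$ not depending on $\Omega$.
\end{lem}

\begin{proof}
\emph{Construction.} Let $g_l=s(1-s)^{l-1}$, and put
\[
w_i'=(1-2/N)w_i+2/N^2,\quad \tilde w=\big(1-(1-s)^N\big)w' .
\]
For large $N$ and all $k<N$,
\[
\sum_{i>k}w_i'\ge\max\{\tau_k,\,2(N-k)/N^2\}\ge(1-s)^k .
\]
The first inequality uses $\tau_k\le(N-k)/N$. The second follows from $\rho_N\le s$ when $k\le N/2$, and from $2/N^2\ge(1-s)^{N/2}$ otherwise. So Lemma \ref{maj} applies to $\tilde w$ and $g$. Let $\iota$ be the resulting permutation, independent of $\Omega$. With $\tilde v_i=\sqrt{\tilde w_i}$,
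\[
\|\tilde v-v\|^2\le\|\tilde w-w\|_1=O(1/N)=O(\sigma^2).
\]

Keep each observed entry of column $j$ independently with probability $\vartheta=s/q$. Scan the rows in the order $\iota_1,\iota_2,\dots$ and select the first row with a kept entry, if there is one. Given $\Omega$, row $i$ is selected with probability
\[
\pi_{ij}=\E_\iota\sum_l\mathbf 1\{\iota_l=i\}\,z_l,\quad
z_l=\vartheta\delta_{\iota_lj}\prod_{t<l}(1-\vartheta\delta_{\iota_tj}).
\]
Define $K_{ij}=\pi_{ij}/(\tilde v_i\sqrt N)$. For fixed $\iota$ we have $\E z_l=g_l$, so $\E K=\tilde ve^T$. Also
\[
h_l\triangleq\frac{\E z_l^2}{g_l}=\vartheta\Big(\frac{1-2s+\vartheta s}{1-s}\Big)^{l-1},
\]
which is summable because $\vartheta<1$. By Cauchy--Schwarz, the $j$th column $K_{\cdot j}$ satisfies
\begin{equation}\label{CS}
N\|K_{\cdot j}\|^2=\sum_i\frac{\pi_{ij}^2}{\tilde w_i}\le\E_\iota\sum_l\frac{z_l^2}{g_l}.
\end{equation}
For each fixed $\iota$, the last sum is distributed as a partial sum of one nonnegative series with finite mean. Averaging preserves uniform integrability. So the variables $N\|K_{\cdot j}\|^2$ are uniformly integrable over $N$ and $j$, and $\|K\|_F=O_P(1)$.

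\emph{Proof of \eqref{K1}.} We have $\E\|Kv\|\le\sum_jv_j\E\|K_{\cdot j}\|=O(\sigma)$. Next, $\sqrt N(e-K^T\tilde v)_j=1-\sum_i\pi_{ij}$ lies in $[0,1]$ and has mean $(1-s)^N$. Hence $\E\|e-K^T\tilde v\|^2\le(1-s)^N$. Replacing $\tilde v$ by $v$ costs $O_P(\sigma)$.

\emph{Proof of \eqref{K2}.} Define $K^\circ$ like $K$, but abandon the scan on reaching a row outside $H$, and set the columns in $H$ to zero. The estimate \eqref{CS}, applied to the discarded terms, gives
\[
\E\|K-K^\circ\|_F^2\le\sum_lh_l\Big(\frac{|H|}N+\PP\big(\{\iota_1,\dots,\iota_l\}\not\subset H\big)\Big).
\]
For each $t$ we have $g_t\PP(\iota_t\notin H)\le\|\tilde v_{H^c}\|^2\to0$. The right side thus tends to zero by dominated convergence. So \eqref{K2} holds with $V=K^\circ-\E K^\circ$.

In either sampling model, the columns of $V$ outside $H$ are $y_j/\sqrt N$, where the $y_j$ are i.i.d.\ and centered and $\|y_j\|^2$ is uniformly integrable. Hence $\E\|Vf\|^2=O(1/N)$. Truncating $\|y_j\|$ at a large constant and computing a variance in Frobenius norm also gives
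\[
VV^T=\frac{|H^c|}N\operatorname{Cov}(y_j)+o_P(1).
\]

It remains to show $\operatorname{Cov}(y_j)\preceq\lambda I$. Fix a unit vector $f$. Let $F$ equal $f_i/\tilde v_i$ if the shortened scan selects row $i$, and zero if it selects no row. Then $\E F^2\le1$ and $f^Ty_j=\E[F\mid\Omega]-\E F$. The average $\E_\iota F$ is a function of the indicators $\delta'_i$ of the kept entries, which are independent Bernoulli$(s)$ variables. Moreover
\[
\E\Big[\frac{\delta_i'-s}{\sqrt{s(1-s)}}\,\Big|\,\Omega\Big]=\sqrt\lambda\,\frac{\delta_{ij}-q}{\sqrt{q(1-q)}}.
\]
Expand $\E_\iota F$ in the orthonormal products of the standardized $\delta_i'$. Conditioning on $\Omega$ sends each product to the corresponding product of the standardized $\delta_{ij}$, multiplied by at most $\sqrt\lambda$ unless the product is empty. Hence $\operatorname{Var}(f^Ty_j)\le\lambda$.
\end{proof}

Apply the lemma also to the transpose of $\Omega$, obtaining $K'$ and $V'$. Put
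\[
Y_0=K+K'^T,\qquad W_0=Y_0-M .
\]
Then $Y_0$ is supported on $\Omega$, and $W_0=V+V'^T+o_P(1)$. The matrices $V$ and $V'^T$ occupy disjoint rows and disjoint columns. Therefore $W_0$, and likewise its transpose, satisfies
\begin{equation}\label{W0}
\begin{gathered}
\|W_0\|\le\sqrt\lambda+o_P(1),\qquad W_0v=O_P(\sigma),\\
W_0f=o_P(1)\quad\text{if }\|f\|=1,\ \|f_H\|\to0,
\end{gathered}
\end{equation}
where $f$ does not depend on $\Omega$.

\subsection{Bounding the Error on the Tangent Space}

An approximate certificate is usually combined with a near isometry of $\mathcal P_\Omega$ on $\mathcal T$, which is unavailable at coherence of order $N$. We use a substitute. Fix $R$ with $\PP(\|\p\|\le R)>0$, where $\p$ denotes one node drawn from the model. The Gram matrix of $[\mathbf 1\;X\;a]_{B_R}/\sqrt N$ has a positive definite limit, so for large $N$ we may define
\[
\nu_R(W)=\max_{f\in U,\ \|f_{B_R}\|\le1}\max\{\|Wf\|,\|W^Tf\|\}.
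\]

\begin{lem}\label{inj}
Let $m_2<\infty$ and $\rho_N\le s<1$. There is $\Lambda=O_P(1)$, not depending on $R$, such that for each such $R$, w.h.p.
\[
|\langle W,D\rangle|\le\Lambda\,\nu_R(W)\,\|\mathcal P_\Omega D\|_F
\]
for all matrices $W$ and all $D\in\mathcal T$.
\end{lem}

\begin{proof}
Draw an $r$-element set $A$ with probability $\det(\Phi_A)^2$. These numbers sum to one by Cauchy--Binet. For any matrix $F$ with $N$ rows,
\begin{equation}\label{vol}
\E_A\|\Phi_A^{-1}F_A\|_F^2\le r\|F\|_F^2 .
\end{equation}
Indeed, let $y$ be a column of $F$, and let $\Phi'$ be $\Phi$ with its $t$th column replaced by $y$. By Cramer's rule and Cauchy--Binet, the mean square of $(\Phi_A^{-1}y_A)_t$ is at most $\det(\Phi'^T\Phi')\le\|y\|^2$.

\emph{Observed blocks.} Let $A'$ be an independent copy of $A$, and put $\kappa=\PP(A\times A'\subset\Omega\mid\Omega)$. We claim that $1/\kappa=O_P(1)$.

Fix $n$ and put $b=(1-s)^{2rn}/2$. By Cauchy--Binet and \eqref{spread}, for large $N$ the set $A$ avoids any given $2rn$ indices with probability at least $b$. Draw $A_1,A_1',\dots,A_n,A_n'$ in turn, independently of $\Omega$, each conditioned to avoid its predecessors. Given these sets, the events $A_l\times A_l'\subset\Omega$ are independent and have probability $q^{r^2}$. Given $\Omega$, each has probability at most $\kappa/b^2$. Hence, for $t>0$,
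\[
1-(1-q^{r^2})^n\le\PP(\kappa>t)+nt/b^2 .
\]
Taking $n$ large and then $t$ small proves the claim.

Put $c^2=q^{r+1}/2$. W.h.p., for every set of at most $r+1$ rows, the set $C$ of columns observed in all these rows satisfies
\begin{equation}\label{common}
\|f_C\|\ge c\,\|f_{B_R}\|\quad\text{for all }f\in U,
\end{equation}
and the same holds with rows and columns exchanged. To see this, note that the indices in $B_R$ outside the given set lie in $C$ independently, with a common probability of at least $q^{r+1}$. Their vectors $(1,\p_j,a_j)$ are bounded. Apply Hoeffding's inequality to each entry of the Gram matrix, and take a union bound over $O(N^{r+1})$ sets.

\emph{The estimate.} Assume \eqref{common} and $\kappa>0$. Let $D\in\mathcal T$ and $F=\mathcal P_\Omega D$. By \eqref{vol}, the quantity
\begin{multline*}
S^2\triangleq\|\Phi_A^{-1}F_{A,\cdot}\|_F^2+\|F_{\cdot,A'}\Phi_{A'}^{-T}\|_F^2\\
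+\|\Phi_A^{-1}F_{A,A'}\Phi_{A'}^{-T}\|_F^2
\end{multline*}
has mean at most $3r^2\|F\|_F^2$. So we can fix $A,A'$ with $A\times A'\subset\Omega$ and $S^2\le3r^2\|F\|_F^2/\kappa$.

Write $D=\Xi\Phi^T+\Phi\Theta^T$. Subtracting $\Phi\Phi_A^{-1}\Xi_A$ from $\Xi$ and adjusting $\Theta$, we may assume $\Xi_A=0$. Let $J\supset A'$ be the columns observed in all rows of $A$. Let $J'$ be the rows observed in all columns of $A'$. Then
\begin{align*}
\Theta_J^T&=\Phi_A^{-1}F_{A,J},\\
\Xi_{J'}&=F_{J',A'}\Phi_{A'}^{-T}-\Phi_{J'}\Phi_A^{-1}F_{A,A'}\Phi_{A'}^{-T}.
\end{align*}
Thus $\|\Theta_J\|_F\le S$ and $\|\Xi_{J'}\|_F\le2S$.

Apply \eqref{common} to the $i$th row of $\Xi\Phi^T=D-\Phi\Theta^T$, with the row set $A\cup\{i\}$, and sum the squares over $i$. This, and the same argument for columns, give
\[
c\|\Xi\Phi_{B_R}^T\|_F\le\|F\|_F+S,\quad
c\|\Theta\Phi_{B_R}^T\|_F\le\|F\|_F+2S .
\]
Finally let $G=\Phi_{B_R}^T\Phi_{B_R}$. Each column of $\Phi G^{-1/2}$ has unit norm on $B_R$, so
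\begin{align*}
|\langle W,\Xi\Phi^T\rangle|&=|\langle W\Phi G^{-1/2},\Xi G^{1/2}\rangle|\\
&\le\sqrt r\,\nu_R(W)\|\Xi\Phi_{B_R}^T\|_F .
\end{align*}
The term $\Phi\Theta^T$ is bounded in the same way. The lemma follows, with $\Lambda$ equal to $\kappa^{-1/2}$ times a constant depending on $r$ and $q$.
\end{proof}

\subsection{Assembling the Pieces}

We prove (U). Fix $\eta>0$.

Let $S$ be a matrix, not depending on $\Omega$, with $\|S\|\le1$ and with rows and columns in $U_0$. Let $S'$ agree with $S$ on $B_{R'}\times B_{R'}$ and vanish elsewhere, and put $L(S)=q^{-1}\mathcal P_\Omega S'$. By \eqref{flat}, a large fixed $R'$ gives $\|S-S'\|\le\eta/2$ for large $N$. Expanding $S$ in an orthonormal basis of $U_0$ and using \eqref{flat} again,
\[
\|L(S)-S'\|=O(1/N)\,\|\delta-q\mathbf 1\mathbf 1^T\|=O_P(N^{-1/2}),
\]
by the standard $O_P(\sqrt N)$ bound for a centered Bernoulli matrix. Thus $\|L(S)-S\|\le\eta$ w.h.p.

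We now find $Y$ supported on $\Omega$, and a radius $R$, such that $W=Y-E$ satisfies
\begin{equation}\label{goal}
\|W\|\le\sqrt\lambda+2\eta,\qquad\nu_R(W)\le5\eta
\end{equation}
with probability at least $1-\eta-o(1)$. Here $\lambda<1$ is the constant of Lemma \ref{assign}.

If $m_4<\infty$, take $Y=L(E)$. By \eqref{flat}, a large $R$ gives $\|f\|\le2\|f_{B_R}\|$ on $U$, and \eqref{goal} follows.

If $m_4=\infty$, take $Y=Y_0-L(Q)$. By \eqref{E},
\[
W=W_0-(L(Q)-Q)+o(1).
\]
So by \eqref{W0}, w.h.p.\ the first part of \eqref{goal} holds, and $W$ and $W^T$ have norm at most $2\eta$ on $U_0$.

Since $m_2<\infty$, the number $\sigma=\sum_ia_i/(\|a\|\sqrt N)$ has the same order as $\sqrt N/\|a\|$. Hence $\|v_{B_{R'}}\|=O(\sigma)$ and $L(Q)v=O_P(\sigma)$. Also $Y_0v=e+O_P(\sigma)$ by \eqref{K1}. With \eqref{Ev}, and the same for transposes, this gives
\begin{equation}\label{Wa}
(\|Wa\|+\|W^Ta\|)/\sqrt N=O_P(1).
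\end{equation}

Define the truncated fourth moment
\begin{equation}\label{trunc}
\mathcal M(R)\triangleq\E\big[\|\p\|^4\,\mathbf 1\{\|\p\|\le R\}\big].
\end{equation}
It tends to infinity. The functions $\|\p\|^2\mathbf 1\{\|\p\|\le R\}/\sqrt{\mathcal M(R)}$ have unit $L^2$ norm and tend to zero pointwise, hence weakly. They are therefore asymptotically orthogonal to the affine functions. So for every large $R$, and then all large $N$,
\[
\big\|(f+ta/\sqrt N)_{B_R}\big\|^2\ge\tfrac14\big(\|f\|^2+t^2\mathcal M(R)\big)
\]
for all $f\in U_0$ and $t\in\mathbb R$. Consequently, w.h.p.
\[
\nu_R(W)\le4\eta+\frac{2(\|Wa\|+\|W^Ta\|)}{\sqrt{N\mathcal M(R)}}.
\]
The matrix $W$ does not depend on $R$. By \eqref{Wa}, a large $R$ gives \eqref{goal}.

Now let $Z\ne0$ vanish on $\Omega$, and put $D=Z-Z^\perp$. Then $\|\mathcal P_\Omega D\|_F\le\|Z^\perp\|_*$. Lemma \ref{inj}, applied to $\langle D,D\rangle$, shows that $Z^\perp\ne0$. As $\langle Y,Z\rangle=0$, we have $\langle E,Z\rangle=-\langle W,Z^\perp\rangle-\langle W,D\rangle$. By \eqref{sub}, \eqref{goal} and Lemma \ref{inj},
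\[
\|\Delta+Z\|_*-\|\Delta\|_*\ge\big(1-\sqrt\lambda-2\eta-5\eta\Lambda\big)\|Z^\perp\|_*
\]
for all such $Z$ at once. Since $\Lambda=O_P(1)$ does not depend on $\eta$, letting $\eta\to0$ proves (U), and with it Theorem \ref{main}. \hfill$\square$

\subsection{Reconstruction Error and Special Cases}

The next result needs no assumption on the variance. It shows that recovery above $\rho_N$ is at least approximate, and that violating the condition at a fixed $k$, by a fixed margin, causes an error comparable to $\Delta$ itself.

\begin{thm}\label{err}
Let $P$ be atomless with $m_4=\infty$. Fix $q,\varepsilon\in(0,1)$ and $k\ge1$, and put $c=(1-q)^k$. W.h.p., for every solution $\widehat\Delta$ of \eqref{prog} at rate $q$, the relative error $\|\widehat\Delta-\Delta\|_*/\|\Delta\|_*$ is
\begin{itemize}
\item[(a)] at most $\varepsilon$, if $\rho_N\le q-\varepsilon$;
\item[(b)] at least $1-\sqrt{c\tau_k}-\sqrt{(1-c)(1-\tau_k)}-\varepsilon$, if $\tau_k<c$.
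\end{itemize}
\end{thm}

\begin{proof}
Condition on the nodes as before. Divide $\Delta$ and $\widehat\Delta$ by $\|a\|\sqrt N$. By \eqref{near}, $\|\Delta-M\|_*\to0$, and $\|M\|_*=2$.

(a) Take $Y_0$ as above with $s=q-\varepsilon$. Let $\Pi$ be the projection onto the span of $v$ and $e$. By \eqref{W0}, uniformly over unit vectors $y$,
\[
\|Y_0y\|^2\le\|\Pi y\|^2+\lambda\|y-\Pi y\|^2+o_P(1).
\]
So, uniformly over unit vectors $x,y$,
\[
\|x-Y_0y\|^2+(1-\lambda)\|y-\Pi y\|^2\le2-2x^TY_0y+o_P(1).
\]
Sum this, with weights $t_l$, over a singular value decomposition $\widehat\Delta=\sum_lt_lx_ly_l^T$. The total is $o_P(1)$, because $\|\widehat\Delta\|_*\le2+o(1)$ and $\langle Y_0,\widehat\Delta\rangle=\langle Y_0,\Delta\rangle=2+o_P(1)$.

By Cauchy--Schwarz, $\widehat\Delta$ is within $o_P(1)$ in nuclear norm of $M\sum_lt_l\Pi y_ly_l^T\Pi$. The last sum is symmetric, so up to the same error
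\[
\widehat\Delta=c_1ve^T+c_2ev^T+c_3(vv^T+ee^T)
\]
with bounded coefficients. The matrices $K$, $K'^T$ and $q^{-1}\mathcal P_\Omega(ee^T)=ee^T+o_P(1)$ are supported on $\Omega$, hence orthogonal to $\widehat\Delta-\Delta$. Since $Ke=v+o_P(1)$ and $Kv=o_P(1)$, and likewise for $K'$, these three relations give $(c_1,c_2,c_3)\to(1,1,0)$ in probability.

(b) Take $T$ and $C$ as in Section III-B, so that $\|e_C\|^2=c+o_P(1)$. Split $v$ along $T,T^c$ and $e$ along $C^c,C$, and normalize the four pieces. In these bases $ve^T$ is, up to $o_P(1)$,
\[
\begin{bmatrix}\sqrt{(1-\tau_k)(1-c)}&\sqrt{(1-\tau_k)c}\\ \sqrt{\tau_k(1-c)}&\sqrt{\tau_kc}\end{bmatrix}.
\]
The upper right entry represents the unobserved block $T\times C$. Replace it by the lower left entry. As $\tau_k<c$, the resulting matrix is positive semidefinite, so its nuclear norm is its trace. Make the analogous change to $ev^T$, and add both changes to $\Delta$. The result is feasible, which gives
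\[
\|\widehat\Delta\|_*\le2\sqrt{c\tau_k}+2\sqrt{(1-c)(1-\tau_k)}+o_P(1).
\]
The triangle inequality completes the proof.
\end{proof}

Theorem \ref{main} identifies the largest class of atomless laws for which \eqref{prog} succeeds from a vanishing fraction of the entries.

\begin{cor}\label{iff}
For an atomless law, $q_N\to0$ in probability if and only if the function $\mathcal M$ in \eqref{trunc} is slowly varying, that is, $\mathcal M(2R)/\mathcal M(R)\to1$ as $R\to\infty$.
\end{cor}

\begin{proof}
Let $S_n$ be a sum of $n$ independent copies of $\|\p\|^4$. The following are equivalent \cite[\S8.8, \S8.15]{BGT}: $\mathcal M$ is slowly varying; $w_1\to0$ in probability; $S_n/c_n\to1$ in probability for some constants $c_n$. In that case $c_n$ is regularly varying with index one.

Since $\rho_N\ge w_1-1/N$, the lower bound of Theorem \ref{main} gives necessity.

Conversely, slow variation implies $m_2<\infty$, so it suffices to show that $\rho_N\to0$ in probability. As before, only $k\le\sqrt N$ matters in \eqref{rho}. For each such $k$, form $2k$ disjoint groups of $n=\lfloor N/(2k)\rfloor$ nodes from the unsorted sample. The probability that at least $k$ groups have sum below $c_n/2$ is at most $(4\varepsilon_N)^k$, where $\varepsilon_N\to0$ does not depend on $k$.

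So w.h.p., for all $k\le\sqrt N$, some group avoids the $k$ farthest nodes and has sum at least $c_n/2$. By Potter's bounds \cite[Thm.~1.5.6]{BGT}, w.h.p.
\[
\tau_k\ge\frac{c_n}{4c_N}\ge\frac18\Big(\frac nN\Big)^2\ge\frac1{72k^2}.
\]
This handles large $k$, and $\tau_k\ge1-kw_1$ handles bounded $k$.
\end{proof}

For power law tails the critical fraction has a limit law. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. For $0<\beta<1$ put
\[
w_k^\infty=\frac{\Gamma_k^{-1/\beta}}{\sum_l\Gamma_l^{-1/\beta}},\quad
\tau_k^\infty=\sum_{l>k}w_l^\infty,\quad
\rho_\infty=1-\inf_k(\tau_k^\infty)^{1/k}.
\]
The sequence $w^\infty$ has the Poisson--Dirichlet law $\mathrm{PD}(\beta,0)$ \cite{PY}.

\begin{cor}\label{PD}
Let $P$ be atomless, and let $P(|x|>t)$ be regularly varying with index $-\alpha$, where $2<\alpha<4$. With $\beta=\alpha/4$, and for every fixed $d$,
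\[
(r\mu/N,\ q_N)\to(w_1^\infty,\ \rho_\infty)\quad\text{in distribution}.
\]
Moreover:
\begin{itemize}
\item[(a)] $\PP(\rho_\infty\le q)\ge\prod_{k\ge1}(1-(1-q)^{k\beta})>0$ for $0<q<1$;
\item[(b)] $\PP(\rho_\infty>1-\varepsilon)\sim\dfrac{\sin\pi\beta}{\pi\beta}\,\varepsilon^\beta$ as $\varepsilon\to0$;
\item[(c)] $\PP(w_1^\infty<\varepsilon,\ \rho_\infty>1-\varepsilon)>0$ for $0<\varepsilon<1$.
\end{itemize}
\end{cor}

\begin{proof}
The tail of $\|\p\|^4$ is regularly varying with index $-\beta$. Hence $(w_1,\dots,w_k)$ converges in distribution to $(w_1^\infty,\dots,w_k^\infty)$ for each $k$ \cite{LWZ,PY}.

To control large $k$, write the sorted values of $\|\p\|^4$ as the upper quantile function evaluated at $\Gamma_k/\Gamma_{N+1}$. This function is regularly varying at zero with index $-1/\beta$. By Potter's bounds, w.h.p.
\[
\tau_k\ge w_{k+1}\ge\tfrac12w_1(\Gamma_1/\Gamma_{k+1})^{2/\beta},\qquad k\le\sqrt N .
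\]
Here $1/w_1$, $1/\Gamma_1$ and $\sup_k\Gamma_{k+1}/k$ are bounded in probability. So restricting \eqref{rho} to $k\le k_0$ causes an error that vanishes in probability as $N\to\infty$ and then $k_0\to\infty$. The convergence now follows from Theorem \ref{main}.

The ratios $R_k=w_{k+1}^\infty/w_k^\infty=(\Gamma_k/\Gamma_{k+1})^{1/\beta}$ are independent, with $\PP(R_k\le t)=t^{k\beta}$ on $[0,1]$.

(a) If all $R_k$ exceed $1-q$, then $\tau_k^\infty\ge(1-q)\tau_{k-1}^\infty$ for all $k$. This gives $\rho_\infty\le q$.

(b) The event says that $\tau_k^\infty<\varepsilon^k$ for some $k$. The first such $k$ has $\tau_k^\infty<\varepsilon\tau_{k-1}^\infty$, which forces $R_k<\varepsilon/(1-\varepsilon)$. The cases $k\ge2$ thus have total probability $O(\varepsilon^{2\beta})$.

For $k=1$, write $\tau_1^\infty=\Sigma/(1+\Sigma)$ with $\Sigma=\sum_{l\ge2}(\Gamma_1/\Gamma_l)^{1/\beta}$. Conditioning on $\Gamma_1$ gives, as $t\to\infty$,
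\[
\E e^{-t\Sigma}=\Big(1+\beta\int_0^1\frac{1-e^{-tx}}{x^{1+\beta}}\,dx\Big)^{-1}\sim\frac{t^{-\beta}}{\Gamma(1-\beta)} .
\]
By Karamata's Tauberian theorem \cite[\S1.7]{BGT},
\[
\PP(\Sigma<\varepsilon)\sim\frac{\varepsilon^\beta}{\Gamma(1-\beta)\Gamma(1+\beta)}=\frac{\sin\pi\beta}{\pi\beta}\,\varepsilon^\beta .
\]

(c) Take $k>2/\varepsilon$. The events $R_1\cdots R_{k-1}>1/2$ and
\[
R_k(1+R_{k+1}+R_{k+1}R_{k+2}+\cdots)<\varepsilon^k
\]
are independent, and each has positive probability. Together they give $w_1^\infty<2/k$ and $\tau_k^\infty<\varepsilon^k$.
\end{proof}

\section{Discussion of Related Results}

The lower bound also limits what can be proved within the class of laws in \cite{KP}. Let $x$ be symmetric with $\PP(|x|>t)=t^{-3}$ for $t\ge1$. The law of $x/N$, conditioned on $|x|\le N$, is centered, atomless and supported in $[-1,1]$. The conditioning changes the sample with probability $O(N^{-2})$, and recovery is invariant under scaling. By Corollary \ref{PD}, at every fixed rate $q<1$ the failure probability stays bounded away from zero. So no guarantee of recovery w.h.p.\ at such a rate can be uniform over that class. This is consistent with \cite{KP}, whose constants depend on the law.

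The guarantees of \cite{Hariri,Yan} and the lower bound of \cite{CT} concern the worst matrix of a given rank and coherence. In Theorem \ref{main}, coherence accounts only for the term $k=1$ of \eqref{rho}. Parts (a) and (c) of Corollary \ref{PD} show that the other terms matter. For one fixed law, a small value of $r\mu/N$ can occur with a critical fraction near zero and also with one near one. Coherent matrices are treated in \cite{CBSW} by adapting the sampling or the objective, whereas we keep both as in \cite{KP}.

The obstruction belongs to the program \eqref{prog}, since far fewer entries determine the matrix. The coordinates are almost surely algebraically independent. In the symmetric model, the global rigidity theorem of \cite{LNPR} then shows that the rate $(1+\varepsilon)\log N/N$ determines $\Delta$ w.h.p.\ among EDMs of dimension $d$. We make no claim about programs posed on the Gram matrix, such as that of \cite{TL}.

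Several ingredients come from elsewhere. Dual certificates for completion are from \cite{CR}, and their approximate form is from \cite{Gross}. Realizing prescribed shares by random priorities is familiar from Border's theorem on auctions \cite{Border}. The normalization of $K$ and the variance contraction in Lemma \ref{assign} follow Witsenhausen's treatment of maximal correlation \cite{Wit}. The law of $A$ in Lemma \ref{inj} is volume sampling, and \eqref{vol} is a variant of the regression bounds in \cite{DW}.

\section{Conclusion}

For fixed dimension and i.i.d.\ atomless coordinates with finite variance, formula \eqref{rho} gives the critical sampling fraction of nuclear norm EDM completion up to $o_P(1)$. It is a lower bound for every atomless law, and it places the boundary of recovery from $o(N^2)$ entries at slow variation of the truncated fourth moment. When the variance is infinite, we have proved only approximate recovery above $\rho_N$, and the threshold for exact recovery is left open.

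\end{document}
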